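\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Sb}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Quantized Q-Learning on General Spaces:\\ Near Optimality without Ergodicity or Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized Q-learning runs the tabular recursion on a finite partition of a general state space. Kara, Saldi and Y\"uksel proved that it is near optimal when the model is weakly continuous and the exploration process is ergodic. We remove these hypotheses without changing the algorithm. (i) For weakly continuous models, it suffices to visit every bin--action pair infinitely often. For Lipschitz models on $\R^d$ with a drift condition, $M$ bins give the optimal error order $M^{-1/d}$. (ii) For merely measurable models, the learned policies are near optimal from almost every state, either under ergodic exploration or under a local density condition that allows adaptive exploration. (iii) If every action has probability at least $\eps$, we obtain a finite-time bound for every Borel model with bounded cost, with no continuity, recurrence or mixing assumption. The $L^p$ error along the trajectory is at most a constant times that of the best table in hindsight, plus $O((M/T)^{1/p})$. For the original step sizes the bound holds when $1/p<\min\{\theta,1/2\}$, where $\beta\eps^{-\theta}=1-\theta$ and $\beta$ is the discount factor, and it fails when $1/p>\theta$. Its proof uses Hardy's inequality in place of the ergodic theorem.
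\end{abstract}

\section{Introduction}

Consider a controlled Markov chain $\{X_t\}_{t\ge0}$ on a Borel subset $\X$ of a Polish space, with actions $U_t$ in a finite set $\U$. Write
\[
Z_t=(X_t,U_t),\qquad \I_t=\sigma(Z_0,\dots,Z_{t-1},X_t),\qquad \F_t=\sigma(Z_0,\dots,Z_t).
\]
A policy $\gamma$ prescribes the conditional law of $U_t$ given $\I_t$. Given $\F_t$, the next state has law $\T(\cdot|Z_t)$, where $\T$ is a Borel stochastic kernel. For a bounded Borel cost $c$ and $\beta\in(0,1)$, put
\[
J_\beta(x,\gamma)=E_x^\gamma\Big[\sum_{t\ge0}\beta^tc(Z_t)\Big],\qquad J^*_\beta(x)=\inf_\gamma J_\beta(x,\gamma).
\]
With $\T f(x,u)=\int f(x')\T(dx'|x,u)$, the optimal Q-function of this Markov decision process (MDP) is $Q^*=c+\beta\T J^*_\beta$. It is Borel, and $J^*_\beta=\min_uQ^*(\cdot,u)$. Under weak continuity, a compact action set can be replaced by a finite one at arbitrarily small cost \cite[Theorem 3.16]{SLY}. As in \cite{KSY}, we work with finite action sets throughout.

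We ask when Q-learning on a quantized state produces nearly optimal policies for this MDP.

\subsection{Literature Review}

\subsubsection{Q-learning with quantized states}

Kara, Saldi and Y\"uksel \cite[Theorem 9 and Corollary 10]{KSY} answered this question in two steps. Under ergodic exploration, the iterates converge to the Q-function of a finite model whose bins are weighted by the invariant measure. Under weak continuity on a $\sigma$-compact space, the optimal policies of such models are asymptotically optimal, by the approximation theory of \cite{SLY}.

Later work has kept both hypotheses. Kara and Y\"uksel \cite{KY} formulate ergodicity as a law of large numbers along the trajectory. Bi\c cer, Kara and Y\"uksel \cite[Theorem 3.3]{BKY} bound the value error on $\R^d$ by $O(M^{-(1-1/r)/d})$ with $M$ bins. They assume ergodic exploration, a kernel that is Lipschitz in total variation, and a drift condition for $\|x\|^r$. The continuous-state algorithms of Wang \cite{Wang1,Wang2} are analyzed under uniform ergodicity. Bayraktar and Kara \cite{BK}, working with sampled diffusions, ask whether a fine quantization keeps the iterates in a small set when ergodicity is dropped.

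Bounds in terms of the \emph{largest} oscillation of the value function over a bin are classical for state aggregation \cite{TVR}. Dong, Van Roy and Zhou \cite{DVZ} prove regret bounds of this type for an optimistic algorithm in general environments. Majeed and Hutter \cite{MH} allow nonstationary dynamics when $Q^*$ is exactly constant on bins. The largest oscillation, however, need not tend to zero if $\X$ is not compact or $Q^*$ is discontinuous.

\subsubsection{Finite-time analysis}

The usual finite-time bounds for Q-learning on one trajectory involve a covering time \cite{SX}, or the smallest stationary probability together with a mixing or hitting time \cite{Li,Peng}. Nanda and Chen \cite{NC} treat time-varying policies in finite MDPs under an irreducibility condition. Step sizes of order $1/k$ are known to give slow polynomial rates \cite{Sz}. For fitted Q-iteration, $L^p$ error propagation under coverage conditions goes back to Munos \cite{Munos}; see \cite{HCK} for adaptive data. Contraction in weighted $L^p$ norms with large $p$ is used in \cite{YLL} to study Bellman residual minimization.

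\medskip
\noindent{\bf Contributions and Main Results.}
The main results are Theorems \ref{th:weak}, \ref{th:meas} and \ref{th:finite}.
\begin{itemize}
\item Theorem \ref{th:weak} removes ergodicity and $\sigma$-compactness from the near optimality theorem of \cite{KSY}. Exploration may depend on the whole history. This answers the question of \cite{BK} for weakly continuous MDPs. With Theorem \ref{th:rate}, it also improves the rate of \cite{BKY} to $M^{-1/d}$, for both values and policies, under weaker assumptions.
\item Theorem \ref{th:meas} removes continuity. It covers every Borel model under ergodic exploration, and a class of discontinuous models under adaptive exploration.
\item Theorem \ref{th:finite} is a finite-time bound that needs neither hypothesis.
\begin{itemize}
\item Corollary \ref{co:stone} deduces that, under positive Harris recurrence, the last iterate is consistent for every Borel model once the number of samples per bin tends to infinity.
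\item Theorem \ref{th:lower} shows that the critical exponent is exact whenever it is at most $1/2$. For $\beta^2\ge\eps$, it also shows that the step sizes of Corollary \ref{co:log} are minimax optimal up to logarithms.
\end{itemize}
\end{itemize}

\subsection{The Algorithm and the Proposed Approach}

\subsubsection{Review of quantized Q-learning}

A quantizer $q$ partitions $\X$ into $M$ Borel bins, and $B(x)$ denotes the bin containing $x$. A \emph{cell} is a set $B\times\{u\}$ with $B$ a bin, so there are $m=M|\U|$ cells. A \emph{table} is a function $\X\times\U\to[0,1]$ that is constant on cells.

The algorithm starts from a deterministic table $Q_0$. At time $t$ it changes only the entry of the cell containing $Z_t$:
\begin{equation}\label{eq:alg}
Q_{t+1}(Z_t)=(1-\alpha_t)Q_t(Z_t)+\alpha_t\Big(c(Z_t)+\beta\min_vQ_t(X_{t+1},v)\Big).
\end{equation}
Here $\alpha_t=a_k$ if time $t$ is the $k$th visit to that cell, where
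\[
a_k\in(0,1],\qquad \sum_ka_k=\infty,\qquad \sum_ka_k^2<\infty .
\]
The choice in \cite{KSY} is $a_k=1/(1+k)$.

We assume $0\le c\le1-\beta$, so that $Q^*$ and all $Q_t$ take values in $[0,1]$. This loses no generality. For arbitrary bounded $c$ and $Q_0$ and small $\lambda>0$, the substitution $(c,Q_0)\mapsto(\lambda c+\frac{1-\beta}2,\lambda Q_0+\frac12)$ achieves the normalization and turns $Q_t$ into $\lambda Q_t+\frac12$.

Let $\hat\gamma_t$ be the stationary greedy policy of $Q_t$, with ties broken in a fixed order. The \emph{value error} and the \emph{policy loss} are
\[
D_t(x)=\max_u|Q_t(x,u)-Q^*(x,u)|,\qquad \ell_t(x)=J_\beta(x,\hat\gamma_t)-J^*_\beta(x).
\]

\subsubsection{Difficulties and the approach taken here}

Without ergodicity there may be no limiting finite model, and $Q_t$ may oscillate forever. We therefore compare $Q_t$ directly with $Q^*$. Set $a_0=1$ and
\[
w_{i,k}=a_i\prod_{j=i+1}^k(1-a_j),\qquad 0\le i\le k .
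\]
These weights sum to one over $i$, and $w_{i,k}\to0$ as $k\to\infty$ for each $i$. If a cell $s$ is visited at times $t_1<t_2<\cdots$, its entry after $k$ updates is
\begin{equation}\label{eq:rep}
w_{0,k}Q_0(s)+\sum_{i=1}^kw_{i,k}\big(Q^*(Z_{t_i})+\beta\delta_{t_i}+\xi_{t_i}\big),
\end{equation}
where
\[
\delta_t=\min_vQ_t(X_{t+1},v)-J^*_\beta(X_{t+1}),\qquad
\xi_t=\beta\big(J^*_\beta(X_{t+1})-\T J^*_\beta(Z_t)\big).
\]
Under every policy, $|\delta_t|\le D_t(X_{t+1})$, $|\xi_t|\le1$ and $E[\xi_t|\F_t]=0$.

The task is to control the feedback term $\delta_t$ when the approximation error is not uniformly small. We do so by a semicontinuous limit for weakly continuous models, by martingale differentiation for measurable models, and by Hardy's inequality in finite time.

Section \ref{sec:app} develops deterministic approximation bounds. Section \ref{sec:learn} contains the learning results, and Section \ref{sec:ex} gives examples and lower bounds. The longer proofs are in the appendices.

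\section{Approximation Bounds Valid for All Weighting Measures}\label{sec:app}

\subsection{Sequences of Quantizers}

Let $q_n$ be quantizers with bins $B_n(x)$. We call the sequence \emph{fine} if $\operatorname{diam}B_n(x_n)\to0$ whenever $x_n$ converges in $\X$. We call it \emph{nested} if each partition refines the previous one.

The quantizers of \cite{KSY} consist of uniformly small bins and one overflow bin. They are fine when the overflow bin eventually misses each compact set. Fine nested sequences exist on every $\X$: take the partition generated by the first $n$ members of a countable base.

For a probability measure $\pi$, write $\pi(f)=\int f\,d\pi$ and $\pi(f|B)=\pi(f1_B)/\pi(B)$. Let $f$ be bounded and Borel. For a fine sequence,
\begin{equation}\label{eq:L1}
\pi(f|B_n(\cdot))\to f\quad\text{in }L^1(\pi),
\end{equation}
since this holds for bounded continuous functions, which are dense. If the sequence is also nested, its $\sigma$-fields increase to the Borel $\sigma$-field. Martingale convergence for the functions $|f-b|$, with $b$ rational, then gives
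\begin{equation}\label{eq:leb}
\pi\big(|f-f(x)|\,\big|\,B_n(x)\big)\to0\quad\text{for $\pi$-almost every }x .
\end{equation}

\subsection{From Value Error to Policy Loss}

Define $\Sb f(x)=\max_u\T f(x,u)$. This operator is monotone, subadditive and positively homogeneous. The following estimate is standard.

\begin{lemma}\label{le:loss}
If $\gamma$ is a greedy policy of a table $g$ and $D=\max_u|g(\cdot,u)-Q^*(\cdot,u)|$, then
\[
0\le J_\beta(\cdot,\gamma)-J_\beta^*\le2\sum_{j\ge0}\beta^j\Sb^jD .
\]
\end{lemma}
\begin{proof}
The loss $\ell$ satisfies $\ell(x)=Q^*(x,\gamma(x))-J^*_\beta(x)+\beta\T\ell(x,\gamma(x))\le2D(x)+\beta\Sb\ell(x)$. Iterate this inequality.
\end{proof}

\subsection{An Error Envelope}

For a quantizer $q$, let $\omega_q(x)=\max_u\sup_{x',x''\in B(x)}|Q^*(x',u)-Q^*(x'',u)|$ and
\[
\Phi_qe(x)=\min\Big\{1,\ \omega_q(x)+\beta\sup_{x'\in B(x)}\Sb e(x')\Big\}.
\]
The function $\Phi_qe$ is constant on bins, so $\Phi_q$ is a monotone $\beta$-contraction on the Borel functions $\X\to[0,1]$. Let $e_q$ be its fixed point and put
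\[
L_q=2\sum_{j\ge0}\beta^j\Sb^je_q .
\]
Taking the worst point of each bin, as in bounded-parameter MDPs \cite{GLD}, accounts for every possible weighting of the bin.

\subsubsection{Weakly continuous kernels}

\begin{assumption}\label{as:weak}
For each $u$, the cost $c(\cdot,u)$ is continuous and $x\mapsto\T(\cdot|x,u)$ is weakly continuous.
\end{assumption}

\begin{theorem}\label{th:env}
Under Assumption \ref{as:weak}, if $(q_n)$ is fine, then $e_{q_n}\to0$ and $L_{q_n}\to0$ uniformly on compact sets.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:env}. The argument adapts the half-relaxed limits of Barles and Souganidis \cite{BS}.
\end{proof}

\subsubsection{Lipschitz models on unbounded spaces}

\begin{assumption}\label{as:lip}
$\X\subset\R^d$, and the following hold.
\begin{itemize}
\item[(a)] Each $Q^*(\cdot,u)$ is Lipschitz with constant $\alpha_Q$.
\item[(b)] There are $r>1$, $b\ge0$ and $0\le\lambda<1/\beta$ such that $\int\|x'\|^r\T(dx'|x,u)\le\lambda\|x\|^r+b$ for all $x,u$.
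\end{itemize}
\end{assumption}

Part (a) holds if $c$ is Lipschitz and $\T$ is Lipschitz in total variation. It also holds if $c$ is Lipschitz and $\T$ is Lipschitz in the Wasserstein distance $W_1$ with constant less than $1/\beta$.

\begin{theorem}\label{th:rate}
Under Assumption \ref{as:lip}, for each $M$ there is a quantizer $q$ with at most $M$ bins, depending only on $(M,d,r)$, such that
\[
e_q(x)+L_q(x)\le C(1+\|x\|^r)M^{-1/d}\qquad\text{for all }x .
\]
The constant $C$ does not depend on $M$ or $x$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:rate}.
\end{proof}

For the value error, no model-independent quantizer of $\R^d$ has a better order. By a volume comparison, some bin contains points $x_1,x_2$ of the unit ball at distance at least $M^{-1/d}/2$. Let every state jump to $0$, and take $c(x,u)=(1-\beta)\min\{1,\|x-x_1\|\}$. Then every table errs by at least $(1-\beta)M^{-1/d}/4$ at $x_1$ or $x_2$.

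\section{Near Optimality of Quantized Q-Learning}\label{sec:learn}

\subsection{The Limiting Error under Arbitrary Exploration}

Let $\bar D(x)=\limsup_tD_t(x)$. For a cell $s$ visited infinitely often, at times $t_1<t_2<\cdots$, define
\[
\Lambda_s(f)=\limsup_{k\to\infty}\sum_{i=1}^kw_{i,k}f(X_{t_i}).
\]
The next inequality takes the place of the fixed point equation of \cite[Theorem 9]{KSY}.

\begin{theorem}\label{th:lim}
For every model, quantizer and exploration policy, the following hold almost surely. First, $\sup_x(D_t(x)-\bar D(x))^+\to0$. Second, for every $(x,u)$ whose cell $s$ is visited infinitely often,
\begin{equation}\label{eq:lim}
\limsup_t|Q_t(x,u)-Q^*(x,u)|\le\Lambda_s\big(|Q^*(\cdot,u)-Q^*(x,u)|\big)+\beta\Lambda_s\big(\T\bar D(\cdot,u)\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:lim}.
\end{proof}

Below, a superscript $n$ refers to a run of \eqref{eq:alg} with quantizer $q_n$. The runs are defined on one probability space. They may share a trajectory or use different ones.

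\subsection{Weakly Continuous Models without Ergodicity}

\begin{theorem}\label{th:weak}
Let the exploration policy be arbitrary. Almost surely on the event that every cell is visited infinitely often,
\[
\limsup_t\sup_x\big(D_t(x)-e_q(x)\big)\le0,\qquad \limsup_t\sup_x\big(\ell_t(x)-L_q(x)\big)\le0 .
\]
In particular, if this event has probability one in each run, the following hold almost surely.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:weak}, for a fine sequence $(q_n)$ and every compact $K\subset\X$,
\[
\lim_{n\to\infty}\limsup_{t\to\infty}\sup_{x\in K}\big(D^n_t(x)+\ell^n_t(x)\big)=0 .
\]
\item[(ii)] Under Assumption \ref{as:lip}, for the quantizer of Theorem \ref{th:rate} and every $x$,
\[
\limsup_{t\to\infty}\big(D_t(x)+\ell_t(x)\big)\le C(1+\|x\|^r)M^{-1/d}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
For $f\ge0$ we have $\Lambda_{B\times\{u\}}(f)\le\sup_Bf$. Hence \eqref{eq:lim} and $\bar D\le1$ give $\bar D\le\Phi_q\bar D$. By monotonicity, $\bar D\le\Phi_q^j\bar D\to e_q$. The two bounds now follow from the first assertion of Theorem \ref{th:lim} and Lemma \ref{le:loss}. Theorems \ref{th:env} and \ref{th:rate} give (i) and (ii).
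\end{proof}

If the iterates do converge, their limit has error at most $e_q$ and its greedy policies lose at most $L_q$. For fine quantizers, this recovers the near optimality in \cite[Corollary 10]{KSY}.

\subsection{Measurable Models}

We now drop all continuity conditions. The following condition allows $\eps$-greedy and other history-dependent rules.

\begin{assumption}\label{as:soft}
There is $\eps>0$ such that $P(U_t=u|\I_t)\ge\eps$ for all $t$ and $u$.
\end{assumption}

\begin{assumption}\label{as:meas}
There is a probability measure $\pi$ on $\X$ for which one of the following holds.
\begin{itemize}
\item[(a)] The step sizes are $a_k=1/(1+k)$. There is a probability measure $\mu(dx,u)=\gamma(u|x)\pi(dx)$ with $\gamma>0$ such that, in each run and for each bounded Borel $f$, almost surely $\frac1T\sum_{t<T}f(Z_t)\to\mu(f)$.
\item[(b)] All runs satisfy Assumption \ref{as:soft} with the same $\eps$, and almost surely visit every cell $B\times\{u\}$ with $\pi(B)>0$ infinitely often. The kernel has the form $\T(dx'|z)=\psi(x'|z)\pi(dx')$. Every point of $\X$ has a neighborhood $O$ and a constant $\kappa$ such that
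\[
\psi(x'|z)\le\kappa\,\psi(x''|z)\qquad\text{for all }x',x''\in O,\ z\in\X\times\U .
\]
\end{itemize}
\end{assumption}

The law of large numbers in (a) is the ergodicity condition of \cite[Assumption 3.1]{KY}. For a stationary exploration policy $\gamma>0$, it holds if $\pi$ is the unique invariant probability and the law of $X_0$ is absolutely continuous with respect to $\pi$. Under positive Harris recurrence it holds for every initial law.

For an example of (b), let $X_{t+1}=F(X_t,U_t)+V_t$ on $\R^d$, with $F$ bounded and Borel and $V_t$ independent standard Gaussian vectors. Then (b) holds, with $\pi$ standard Gaussian, under every policy satisfying Assumption \ref{as:soft}. With Laplace noise, the density condition holds for every Borel $F$.

\begin{theorem}\label{th:meas}
Let $(q_n)$ be fine and nested, and let Assumption \ref{as:meas} hold. Then almost surely
\[
\lim_{n\to\infty}\limsup_{t\to\infty}\big(D^n_t(x)+\ell^n_t(x)\big)=0\qquad\text{for $\pi$-almost every }x .
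\]
\end{theorem}
\begin{proof}
See Appendix \ref{ap:meas}.
\end{proof}

\subsection{Finite-Time Error Analysis for Arbitrary Models}

In this subsection the step sizes are
\begin{equation}\label{eq:H}
a_k=\frac H{H+k},\qquad H\ge1 .
\end{equation}
The case $H=1$ is the algorithm of \cite{KSY}; larger $H$ gives the step sizes of Jin et al.\ \cite{Jin}. For a random sequence $(f_t)$, let
\[
\|f_t\|_{p,T}=\Big(E\,\frac1T\sum_{t<T}|f_t|^p\Big)^{1/p}.
\]
The error of the best table in hindsight is
\[
A_{p,T}=\Big(E\min_{g\text{ a table}}\frac1T\sum_{t<T}|g(Z_t)-Q^*(Z_t)|^p\Big)^{1/p}.
\]

\begin{theorem}\label{th:finite}
Let Assumption \ref{as:soft} and \eqref{eq:H} hold, and let $p>2$ satisfy
\begin{equation}\label{eq:rho}
\rho:=\frac{\beta\eps^{-1/p}}{1-1/(Hp)}<1 .
\end{equation}
Then for every model, quantizer, initial law and $T\ge1$,
\begin{equation}\label{eq:main}
\max\Big\{\|Q_T(Z_t)-Q^*(Z_t)\|_{p,T},\ \|D_t(X_t)\|_{p,T},\ \|\ell_t(X_t)\|_{p,T}\Big\}
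\le C\Big(A_{p,T}+\Big(\frac mT\Big)^{1/p}\Big),
\end{equation}
where $C=c_0Hp^{3/2}\big/\big(\sqrt\eps\,(p-2)(1-\rho)^2\big)$ and $c_0$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:finite}.
\end{proof}

Condition \eqref{eq:rho} holds for all large $p$, so it restricts neither $\beta$ nor $\eps$. For $p>2$ it is equivalent to $1/p<\theta_H$, where $\theta_H$ is the unique positive root of
\[
\beta\eps^{-\theta}=1-\theta/H .
\]

Since $Q_T$ is a table, the first quantity in \eqref{eq:main} is at least $A_{p,T}$. Thus, when $m/T\to0$, the final table is consistent on the observed trajectory \emph{if and only if} some table is. As an example with rates, let $\X=[0,1]^d$ and let $Q^*$ be Lipschitz. A uniform grid with $M\asymp T^{d/(d+p)}$ makes all three errors $O(T^{-1/(d+p)})$, whatever the recurrence properties of the chain.

Under Harris recurrence, the bound transfers to new initial states, and the two limits of Theorem \ref{th:meas} can be taken together. No mixing rate is needed. The result is an analogue of the universal consistency of partitioning estimates in regression \cite[Chapter 4]{GKKW}.

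\begin{corollary}\label{co:stone}
Fix $H\ge1$, an initial law, and a stationary exploration policy satisfying Assumption \ref{as:soft}. Suppose $\{X_t\}$ is positive Harris recurrent with invariant probability $\pi$. If $(q_n)$ is fine, $q_n$ has $M_n$ bins, and $T_n/M_n\to\infty$, then
\[
E\int\big(D^n_{T_n}+\ell^n_{T_n}\big)\,d\pi\to0 .
\]
\end{corollary}

For $\eps<1$, the exponent $\theta_H$ increases to $\theta_\infty=\log\beta/\log\eps$ as $H\to\infty$. A logarithmic $H$ suffices to reach this limit. Write $\mathcal E_T=\frac1T\sum_{t<T}E\,D_t(X_t)$.

\begin{corollary}\label{co:log}
Let Assumption \ref{as:soft} hold with $\eps<1$, and suppose $Q^*$ is a table. If $T\ge3m$ and $H=\log(T/m)$, then
\[
\mathcal E_T\le C(\beta,\eps)\,\log^4(T/m)\,(m/T)^{\min\{1/2,\theta_\infty\}}.
\]
\end{corollary}

Both corollaries are proved in Appendix \ref{ap:cor}.

\subsection{Comparison and Discussion}

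The three main theorems differ in where they guarantee performance. Theorem \ref{th:weak} covers every initial state, and uses continuity to reach states that are never observed. Theorem \ref{th:meas} uses no continuity and gives up a null set. Theorem \ref{th:finite} assumes no regularity or recurrence, and measures the error at the states the system visits. Its policy loss is still the infinite-horizon loss of the frozen greedy policy against $J^*_\beta$. Section \ref{sec:rot} shows that such restrictions are unavoidable without continuity.

\section{Examples and Lower Bounds}\label{sec:ex}

\subsection{Iterates That Do Not Converge}

Let $\X=\U=\{0,1\}$, $X_{t+1}=U_t$ and $c(x,u)=(1-\beta)x$. Use one bin and $a_k=1/(1+k)$. Choose the actions independently, with $P(U_t=1)$ alternating between $1/4$ and $3/4$ on blocks of lengths $1!,2!,3!,\dots$.

In each cell, the running mean of the costs almost surely has both $(1-\beta)/4$ and $3(1-\beta)/4$ as limit points. Each entry is the running mean of its initial value and its targets, so convergence of $Q_t$ would force the cost means to converge. Hence $Q_t$ does not converge, although every cell is visited infinitely often. This is why Theorem \ref{th:weak} is stated with upper limits.

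\subsection{A Rotation with a Discontinuous Cost}\label{sec:rot}

Let the state move by an irrational rotation of the circle, regardless of the action, and let $O$ be the two-sided orbit of $0$. Take $\U=\{0,1\}$ and $c(x,u)=(1-\beta)1\{u\ne1_O(x)\}$. Use independent uniform actions, arcs of positive length as bins, $Q_0=0$ and $a_k=1/(1+k)$. The chain is uniquely ergodic and visits every cell infinitely often.

If $X_0=0$, then $Q_t(\cdot,1)\equiv0$ and $Q_t(\cdot,0)\to1-\beta$. Eventually $\ell_t=1$ outside the countable set $O$, however small the bins are. So, without continuity, unique ergodicity from an arbitrary initial state is not enough.

If $X_0$ is uniform, Assumption \ref{as:meas}(a) holds, and the same reasoning gives $\ell_t=1$ on $O$ for large $t$. So the null set in Theorem \ref{th:meas} cannot be removed.

\subsection{Combination Locks and Sharpness of the Exponent}

We use parallel copies of the combination lock, a standard hard instance for undirected exploration. The states are $(l,j)$ with $1\le l\le R$ and $0\le j\le N$, where $N\ge2$. There are two actions:
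\begin{itemize}
\item $\mathsf a$ (advance) moves $(l,j)$ to $(l,\min\{j+1,N\})$;
\item $\mathsf r$ (reset) moves to $(l',0)$, with $l'$ uniform.
\end{itemize}
The initial state is drawn as after a reset. The actions are independent, with $P(U_t=\mathsf a)=\eps\le1/2$. Each state is its own bin, so $A_{p,T}=0$ and $m=2R(N+1)$.

\begin{theorem}\label{th:lower}
\begin{itemize}
\item[(i)] Let $c\equiv1-\beta$ and $Q_0=0$, and use the step sizes \eqref{eq:H}. For each $\sigma>\theta_H$ there is $\kappa=\kappa(\beta,\eps,H,\sigma)>0$ such that, for all $R,N,T$,
\[
\mathcal E_T\ge\tfrac12\big(\kappa(1+T/R)^{-\sigma}-\beta^{N-1}\big).
\]
\item[(ii)] Suppose $2T\eps^N\le R$. Replace $Q_t$ by any estimator based on the states, actions and costs observed before $U_t$ is chosen. Then there is a cost with $0\le c\le1-\beta$ for which $\mathcal E_T\ge(1-\beta)\beta^N/8$.
\end{itemize}
\end{theorem}
\begin{proof}
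See Appendix \ref{ap:lower}.
\end{proof}

Let $T/R\to\infty$. In (i), take $N$ to be a large multiple of $\log(T/R)$. Then $\mathcal E_T$ is at least of order $(R/T)^\sigma$, and $R/T$ differs from $m/T$ by a logarithmic factor. Hence \eqref{eq:main} fails, for every constant, when $1/p>\theta_H$. The worst-case exponent of the algorithm is therefore exactly $\theta_H$ whenever $\theta_H\le1/2$. For the step sizes of \cite{KSY}, this covers all $\beta\ge\sqrt\eps/2$.

In (ii), the smallest admissible $N$ gives a lower bound of order $(R/T)^{\theta_\infty}$. For $\beta^2\ge\eps$, Corollary \ref{co:log} is thus minimax optimal up to logarithms among estimators that must work with the given exploration policy.

\appendix

\section{Proof of Theorem \ref{th:env}}\label{ap:env}

Under Assumption \ref{as:weak}, the Bellman operator preserves bounded continuous functions. Hence $Q^*$ is continuous.

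For a uniformly bounded sequence of nonnegative Borel functions, let $[f_n]$ be the supremum of $\limsup_nf_n(x_n)$ over all sequences $(x_n)$ that converge in $\X$. A subsequence argument shows that $[f_n]=0$ implies $f_n\to0$ uniformly on compact sets.

Let $x_n\to x$ and fix $u$. By the Skorokhod representation theorem, there are $\X$-valued variables $Y_n\to Y$ almost surely, with laws $\T(\cdot|x_n,u)$ and $\T(\cdot|x,u)$. Fatou's lemma gives
\[
\limsup_n\T f_n(x_n,u)\le E\limsup_nf_n(Y_n)\le[f_n].
\]
Since $\U$ is finite, $[\Sb f_n]\le[f_n]$.

Put $e_n=e_{q_n}$, and choose $x_n'\in B_n(x_n)$ with $\Sb e_n(x_n')\ge\sup_{B_n(x_n)}\Sb e_n-1/n$. Fineness gives $x_n'\to x$, and with continuity of $Q^*$ it gives $\omega_{q_n}(x_n)\to0$. The fixed point equation now yields
\[
[e_n]\le\beta[\Sb e_n]\le\beta[e_n].
\]
Thus $[e_n]=0$, and then $[\Sb^je_n]=0$ for every $j$. Since $\Sb^je_n\le1$, we also get $[L_{q_n}]=0$. \qed

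\section{Proof of Theorem \ref{th:rate}}\label{ap:rate}

Fix $h\in(0,1]$, and let $j_0\ge0$ be the largest integer with $h2^{rj_0}\le1$. Let $S_0=\{\|x\|<1\}$ and $S_j=\{2^{j-1}\le\|x\|<2^j\}$ for $j\ge1$. For $j\le j_0$, cut $S_j$ into at most $C_d(h2^{(r-1)j})^{-d}$ bins of diameter at most $h2^{rj}$. Add the overflow bin $\{\|x\|\ge2^{j_0}\}$. Since $r>1$, there are at most $C_{d,r}h^{-d}$ bins in total.

Choose $\lambda'$ with $\max\{1,\lambda\}<\lambda'<1/\beta$. Choose $b'\ge1$ so large that
\[
b'+b+\lambda(y+1)^r\le\lambda'(b'+y^r)\qquad\text{for all }y\ge0 .
\]
With $V(x)=b'+\|x\|^r$, we then have $\Sb V(x')\le\lambda'V(x)$ whenever $\|x'-x\|\le1$.

Let $\kappa=\sup_xe_q(x)/V(x)\le1$. Outside the overflow bin, $\operatorname{diam}B(x)\le\min\{1,2^rhV(x)\}$, so
\[
e_q(x)\le(2^r\alpha_Qh+\beta\lambda'\kappa)V(x).
\]
In the overflow bin, $e_q(x)\le1\le2^rhV(x)$ by the choice of $j_0$. Therefore
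\[
\kappa\le\frac{2^r\max\{1,\alpha_Q\}\,h}{1-\beta\lambda'},\qquad L_q\le\frac{2\kappa V}{1-\beta\lambda'} .
\]
For $M\ge C_{d,r}$, take $h=(C_{d,r}/M)^{1/d}$. For smaller $M$, use one bin and enlarge $C$. \qed

\section{Proof of Theorem \ref{th:lim}}\label{ap:lim}

We use a standard fact of stochastic approximation \cite[Lemma 1]{Ts}. Under our step size conditions, every uniformly bounded martingale difference sequence $(\zeta_i)$ satisfies
\begin{equation}\label{eq:sa}
\sum_{i=1}^kw_{i,k}\zeta_i\to0\quad\text{almost surely.}
\end{equation}
The visit times $t_i$ of a cell are $(\F_t)$-stopping times. For bounded Borel $f$, let $\zeta_i=f(X_{t_i+1})-\T f(Z_{t_i})$, with $\zeta_i=0$ if $t_i=\infty$. Then $\zeta_i$ is $\F_{t_{i+1}}$-measurable and has mean zero given $\F_{t_i}$, so \eqref{eq:sa} applies.

For tables $g,g'$, define
\[
D^{g,g'}(x)=\max_v\max\big\{|g(x,v)-Q^*(x,v)|,\ |g'(x,v)-Q^*(x,v)|\big\}.
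\]
Outside one null event, \eqref{eq:sa} holds for every cell, for $f=J^*_\beta$, and for every $f=D^{g,g'}$ whose tables have rational entries. By uniform approximation, it then holds for all $f=D^{g,g'}$ at once.

Take $g=\liminf_tQ_t$ and $g'=\limsup_tQ_t$. Then $\bar D=D^{g,g'}$. Since there are finitely many cells, $\sup_x(D_t-\bar D)^+\to0$. In particular, $|\delta_t|\le\bar D(X_{t+1})+o(1)$.

Now subtract $Q^*(x,u)$ from \eqref{eq:rep} and let $k\to\infty$. The initial term vanishes, and so does the average of the $\xi_{t_i}$. By \eqref{eq:sa} for $f=\bar D$, the upper limit of the average of $|\delta_{t_i}|$ is at most $\Lambda_s(\T\bar D(\cdot,u))$. The remaining term is bounded by the first term on the right of \eqref{eq:lim}. \qed

\section{Proof of Theorem \ref{th:meas}}\label{ap:meas}

We first verify two properties.
\begin{itemize}
\item[(P1)] If $\pi(\mathcal N)=0$, then $\Sb1_{\mathcal N}=0$ $\pi$-almost everywhere.
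\item[(P2)] For $\pi$-almost every $x$, there are deterministic finite numbers $\kappa(x)$ and $n(x)$ with the following property. For $n\ge n(x)$, each $u$ and each bounded Borel $f\ge0$, almost surely the cell $s=B_n(x)\times\{u\}$ is visited infinitely often and $\Lambda^n_s(f)\le\kappa(x)\,\pi(f|B_n(x))$.
\end{itemize}
There are countably many bins, so for almost every $x$ we have $\pi(B_n(x))>0$ for all $n$.

\emph{Case (a).} The time averages of the martingale differences $1_{\mathcal N}(X_{t+1})-\T1_{\mathcal N}(Z_t)$ tend to zero. Hence $\mu(\T1_{\mathcal N})=\pi(\mathcal N)$, and (P1) follows because $\gamma>0$.

Here $w_{i,k}=1/(k+1)$. If $\pi(B)>0$, the cell $s=B\times\{u\}$ has positive limiting frequency, and
\[
\Lambda_s(f)=\frac{\pi(f\gamma(u|\cdot)\,|\,B)}{\pi(\gamma(u|\cdot)\,|\,B)}\le\frac{\pi(f|B)}{\pi(\gamma(u|\cdot)\,|\,B)} .
\]
By \eqref{eq:leb}, (P2) holds with $\kappa(x)=2/\min_u\gamma(u|x)$.

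\emph{Case (b).} Property (P1) is immediate. For large $n$, the bin $B=B_n(x)$ lies in the neighborhood $O$ of $x$. The density condition then gives
\[
\int_Bf\,d\T(\cdot|z)\le\kappa\,\pi(f|B)\,\T(B|z)\qquad\text{for all }z .
\]
Put $b=(\kappa/\eps)\pi(f|B)$. For $t\ge1$, Assumption \ref{as:soft} yields
\[
E\big[1\{Z_t\in s\}(f(X_t)-b)\,\big|\,\F_{t-1}\big]\le\int_Bf\,d\T(\cdot|Z_{t-1})-b\,\eps\,\T(B|Z_{t-1})\le0 .
\]
Multiply by the $\F_{t-1}$-measurable indicator $1\{t_i<t\le t_{i+1}\}$ and sum over $t$. Only $t=t_{i+1}$ contributes inside the expectation, so $E[f(X_{t_{i+1}})|\F_{t_i}]\le b$. Applying \eqref{eq:sa} to $f(X_{t_{i+1}})-E[f(X_{t_{i+1}})|\F_{t_i}]$ gives $\Lambda_s(f)\le b$. This proves (P2).

\emph{Passing to the limit.} This step follows the idea of the dominated martingale convergence theorem of Blackwell and Dubins \cite{BD}. For each $n$, the functions
\[
|Q^*(\cdot,u)-b|,\qquad \big(\T D^{g,g'}(\cdot,u)-b\big)^+\qquad(b\in[0,1],\ g,g'\text{ tables})
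\]
form a family that is separable in the supremum norm. Both sides of the inequality in (P2) are continuous in that norm. There are countably many cells, and we may take $\kappa(x)$ to be an integer. Thus, outside one null event, (P2) holds for all these functions and all relevant $x$ and $n$. Fix a sample point outside this event at which Theorem \ref{th:lim} holds for every $n$.

Let $G_N=\sup_{n\ge N}\bar D^n$, which decreases to $G=\limsup_n\bar D^n$. Apply the inequality $\Lambda_s(f)\le b+\Lambda_s((f-b)^+)$ with $f=\T\bar D^n(\cdot,u)$ and $b=\T G_N(x,u)$. For $n\ge\max\{N,n(x)\}$, \eqref{eq:lim} and (P2) give
\begin{align*}
\limsup_t|Q^n_t(x,u)-Q^*(x,u)|\le{}&\beta\,\T G_N(x,u)+\kappa(x)\,\pi\big(|Q^*(\cdot,u)-Q^*(x,u)|\,\big|\,B_n(x)\big)\\
&+\kappa(x)\,\pi\big(|\T G_N(\cdot,u)-\T G_N(x,u)|\,\big|\,B_n(x)\big).
\end{align*}
By \eqref{eq:leb}, the last two terms vanish as $n\to\infty$ for almost every $x$. Hence $G\le\beta\Sb G_N$ almost everywhere. Letting $N\to\infty$ and using (P1), we obtain
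\[
G\le\beta\Sb G\le\beta\|G\|_{L^\infty(\pi)}\quad\text{almost everywhere.}
\]
So $G=0$ almost everywhere.

Finally, Lemma \ref{le:loss} gives $\limsup_t\ell^n_t\le2\sum_j\beta^j\Sb^jG_N$ for $n\ge N$. As $N\to\infty$, the right side decreases to $2\sum_j\beta^j\Sb^jG$, which vanishes almost everywhere by (P1). \qed

\section{Proof of Theorem \ref{th:finite}}\label{ap:finite}

We need a weighted form of Hardy's inequality. Its proof follows Elliott's argument for the classical case $H=1$ \cite[Theorem 326]{HLP}. Jin et al.\ \cite{Jin} use the corresponding $\ell^1$ estimate together with optimism. Here a large $p$ takes the place of optimism.

\begin{lemma}\label{le:hardy}
Assume \eqref{eq:H}. Let $p>1$, $h=(1-1/(Hp))^{-1}$ and $y_k=\sum_{i=0}^kw_{i,k}z_i$, where $z_0,\dots,z_N$ are real. Then
\[
\sum_{k=0}^N|y_k|^p\le h^p\sum_{k=0}^N|z_k|^p,\qquad N|y_N|^p\le H\sum_{k=0}^N|z_k|^p .
\]
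Moreover, $w_{i,k}\le a_k$ for all $i\le k$.
\end{lemma}
\begin{proof}
We may assume $z_k\ge0$. With $y_{-1}=0$, we have $Hz_k=(H+k)y_k-ky_{k-1}$. Young's inequality $y_{k-1}y_k^{p-1}\le\frac1py_{k-1}^p+\frac{p-1}py_k^p$ gives
\[
Hz_ky_k^{p-1}\ge\Big(H-\frac1p\Big)y_k^p+\frac1p\big((k+1)y_k^p-ky_{k-1}^p\big).
\]
The last term telescopes to a nonnegative sum. Hence $\sum y_k^p\le h\sum z_ky_k^{p-1}$, and H\"older's inequality gives the first claim.

Next, $w_{i,k}/w_{i-1,k}=(H+i-1)/i\ge1$, so $w_{i,k}\le w_{k,k}=a_k$. Jensen's inequality gives $y_N^p\le a_N\sum z_k^p$, and $Na_N\le H$.
\end{proof}

Write $\|\cdot\|=\|\cdot\|_{p,T}$, $A=A_{p,T}$ and $\mathcal D=\|D_t(X_t)\|\le1$. Set
\[
\nu=\frac p{p-2},\qquad \Sigma=\sum_{k\ge0}a_k^{p/2},\qquad \tau=\Big(\frac{m\Sigma}T\Big)^{1/p}.
\]
An integral comparison gives $1\le\Sigma\le1+2H/(p-2)\le H\nu$.

\emph{Step 1: the table moves slowly on average.} We have $\sup|Q_{t+1}-Q_t|\le\alpha_t$ and $\sum_{t<T}\alpha_t^p\le m\Sigma$, so $\|\alpha_t\|\le\tau$. For $t<T-j$, use
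\[
D_t(X_{t+j})\le D_{t+j}(X_{t+j})+\sum_{i<j}\alpha_{t+i}.
\]
For the remaining indices, of which there are at most $j$, use $D_t\le1$. Minkowski's inequality gives
\begin{equation}\label{eq:shift}
\|D_t(X_{t+j})\|\le\mathcal D+j\tau+(j/T)^{1/p}\le\mathcal D+2j\tau .
\end{equation}

\emph{Step 2: the noise.} For a cell $s$, let $W_k(s)=\sum_{i=1}^kw_{i,k}\xi_{t_i}$, with $\xi_{t_i}=0$ if $t_i=\infty$. The weights are deterministic and $\sum_iw_{i,k}^2\le a_k$. The conditional Hoeffding lemma therefore gives $Ee^{\lambda W_k}\le e^{\lambda^2a_k/2}$ for all real $\lambda$. Using $|y|^b\le(b/(e\lambda))^be^{\lambda|y|}$ with $\lambda=\sqrt{b/a_k}$, we get
\[
E|W_k|^b\le2(ba_k/e)^{b/2}\le(ba_k)^{b/2}\qquad(b\ge2).
\]
Take $b=p$, and then $b=p\nu$. Since $ka_k\le H$ and $\nu(p/2-1)=p/2$,
\begin{equation}\label{eq:noise}
E\sum_k|W_k|^p\le p^{p/2}\Sigma,\qquad
E\sup_kk|W_k|^p\le\Big(\sum_kk^\nu E|W_k|^{p\nu}\Big)^{1/\nu}\le(p\nu)^{p/2}H\Sigma .
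\end{equation}

\emph{Step 3: the value error.} Let $g$ be the random table attaining the minimum in $A$, with value $0$ on cells not visited before $T$. It is unique by strict convexity, and measurable. Let $k(s)$ be the number of visits to $s$ before $T$. Put
\[
z_0(s)=Q_0(s)-g(s),\qquad z_i(s)=Q^*(Z_{t_i})-g(s)+\beta\delta_{t_i}\quad(1\le i\le k(s)).
\]
Each $t<T$ is a visit to exactly one cell. So Minkowski's inequality and \eqref{eq:shift} with $j=1$ give
\[
\mathcal Z:=\Big(E\frac1T\sum_s\sum_{i=0}^{k(s)}|z_i(s)|^p\Big)^{1/p}
\le\Big(\frac mT\Big)^{1/p}+A+\beta\|D_t(X_{t+1})\|\le A+\beta\mathcal D+3\tau .
\]

By \eqref{eq:rep}, the entry of $s$ after $k\le k(s)$ updates is $g(s)+y_k(s)+W_k(s)$, with $y_k$ as in Lemma \ref{le:hardy}. At the $k$th visit, $Q_t(Z_t)$ is the entry after $k-1$ updates. The lemma is deterministic, so it applies although $g$ depends on the whole trajectory. Together with \eqref{eq:noise}, it gives
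\[
\|Q_t(Z_t)-Q^*(Z_t)\|\le A+h\mathcal Z+\sqrt p\,\tau .
\]
Since $Q_t$ is $\I_t$-measurable, Assumption \ref{as:soft} gives
\[
E\big[|Q_t(Z_t)-Q^*(Z_t)|^p\,\big|\,\I_t\big]\ge\eps D_t(X_t)^p .
\]
Thus $\eps^{1/p}\mathcal D\le A+h(A+\beta\mathcal D+3\tau)+\sqrt p\,\tau$. As $h\le2$ and $h\beta\eps^{-1/p}=\rho<1$,
\begin{equation}\label{eq:D}
\mathcal D\le\frac{\eps^{-1/p}}{1-\rho}\big(3A+(6+\sqrt p)\tau\big).
\end{equation}

\emph{Step 4: the last table.} We have
\[
\sum_{t<T}|Q_T(Z_t)-g(Z_t)|^p=\sum_sk(s)\,|y_{k(s)}(s)+W_{k(s)}(s)|^p .
\]
The second inequalities of Lemma \ref{le:hardy} and of \eqref{eq:noise} give
\begin{equation}\label{eq:last}
\|Q_T(Z_t)-Q^*(Z_t)\|\le A+H^{1/p}\big(\mathcal Z+\sqrt{p\nu}\,\tau\big).
\end{equation}

\emph{Step 5: the policy loss.} For $f\ge0$, Assumption \ref{as:soft} gives $E[f(X_{t+1})|\I_t]\ge\eps\,\Sb f(X_t)$. By iteration, $E[f(X_{t+j})|\I_t]\ge\eps^j\Sb^jf(X_t)$. This remains valid for $f=D_t^p$, which is determined by the $\I_t$-measurable table $Q_t$. Jensen's inequality gives $(\Sb^jD_t)^p\le\Sb^j(D_t^p)$. Hence
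\[
\|\Sb^jD_t(X_t)\|\le\eps^{-j/p}\|D_t(X_{t+j})\|.
\]
Using Lemma \ref{le:loss}, \eqref{eq:shift} and $\beta\eps^{-1/p}\le\rho$, we obtain
\begin{equation}\label{eq:pol}
\|\ell_t(X_t)\|\le2\sum_{j\ge0}\rho^j(\mathcal D+2j\tau)\le\frac{2\mathcal D}{1-\rho}+\frac{4\tau}{(1-\rho)^2}.
\end{equation}

Finally, $\tau\le\sqrt{H\nu}\,(m/T)^{1/p}$, $H^{1/p}\le\sqrt H$ and $\eps^{-1/p}\le\eps^{-1/2}$. Substituting these into \eqref{eq:D}--\eqref{eq:pol} proves \eqref{eq:main} with $C=c_0H\nu\sqrt p\,\eps^{-1/2}(1-\rho)^{-2}$. \qed

\section{Proofs of Corollaries \ref{co:stone} and \ref{co:log}}\label{ap:cor}

\begin{proof}[Proof of Corollary \ref{co:stone}]
Let $P$ and $\mu$ be the kernel and the invariant probability of $\{Z_t\}$. Write $T=T_n$, $m=M_n|\U|$ and $\hat\mu=\frac1T\sum_{t<T}\delta_{Z_t}$.

For a positive Harris chain with any initial law, the Ces\`aro averages of the marginal laws converge in total variation to the invariant probability \cite[Theorem 13.3.4]{MT}. Since the policy is stationary, this passes from $\{X_t\}$ to $\{Z_t\}$. With $\|\cdot\|_{TV}$ the supremum over test functions $|f|\le1$, we get
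\[
\|E\hat\mu-\mu\|_{TV}\to0,\qquad \eta_k(z):=\Big\|\frac1k\sum_{j=1}^kP^j(\cdot|z)-\mu\Big\|_{TV}\to0\quad\text{for every }z .
\]
By \eqref{eq:L1}, there are deterministic tables $g_n$ with $\mu(|g_n-Q^*|)\to0$. Then $E\hat\mu(|g_n-Q^*|)\to0$, so $A_{p,T}\to0$ for any fixed $p>2$ satisfying \eqref{eq:rho}. Theorem \ref{th:finite} and the triangle inequality give $E\hat\mu(|Q^n_T-g_n|)\to0$.

We next show that $\Delta=\sum_s|\hat\mu(s)-\mu(s)|$ tends to zero in mean. Let $v_t\in\R^m$ be the indicator vector of the cell of $Z_t$. Then
\[
v_{t+j}-E[v_{t+j}|\F_t]=\sum_{i=1}^j\big(E[v_{t+j}|\F_{t+i}]-E[v_{t+j}|\F_{t+i-1}]\big).
\]
For fixed $i$ and $j$, the summands are martingale differences in $t$, with mean squared Euclidean norm at most one. By Cauchy--Schwarz, their average over $t<T$ has expected $\ell^1$ norm at most $\sqrt{m/T}$. Also, the averages of $v_{t+j}$ and $v_t$ differ by at most $2j/T$ in $\ell^1$. Averaging over $1\le j\le k$ gives
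\[
E\Delta\le\frac{2k}T+k\sqrt{\frac mT}+E\hat\mu(\eta_k).
\]
Hence $\limsup_nE\Delta\le\mu(\eta_k)$, and this tends to zero as $k\to\infty$.

The function $|Q^n_T-g_n|$ is a table, so its integrals under $\mu$ and $\hat\mu$ differ by at most $\Delta$. It follows that
\[
E\pi(D^n_T)\le\eps^{-1}E\mu(|Q^n_T-Q^*|)\to0 .
\]
Invariance gives $\pi(\Sb f)\le\eps^{-1}\pi(f)$ for $f\ge0$. By Lemma \ref{le:loss} and dominated convergence,
\[
E\pi(\ell^n_T)\le2\sum_j\beta^j\min\{1,\eps^{-j}E\pi(D^n_T)\}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:log}]
Let $\vartheta=\min\{1/2,\theta_\infty\}$ and $b=2/\log(1/\eps)$. If $H<2b/\vartheta$, the claim follows from $\mathcal E_T\le1$ by enlarging the constant.

Otherwise, set $1/p=\vartheta-b/H$. Then $p\le2/\vartheta$ and $p-2\ge4b/H$. We also have $\beta\eps^{-1/p}\le e^{-2/H}$ and $(1-1/(Hp))^{-1}\le e^{1/H}$. Thus $\rho\le e^{-1/H}$ and $1-\rho\ge1/(2H)$. The constant in \eqref{eq:main} is therefore $O(H^4)$. Since $A_{p,T}=0$ and $(m/T)^{1/p}=e^b(m/T)^\vartheta$, the bound follows.
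\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{ap:lower}

Let $l_0,l_1,\dots$ be independent uniform labels. The label $l_t$ selects the lock if the chain enters level $0$ at time $t$.

\emph{Part (i).} Here $Q^*\equiv1$. Put $\Delta_t=1-Q_t\ge0$. If $Z_t=(x,\mathsf a)$ is the $k$th visit to this cell, then
\[
\Delta_{t+1}(x,\mathsf a)\ge(1-a_k)\Delta_t(x,\mathsf a)+a_k\beta\,\Delta_t(X_{t+1},\mathsf a).
\]
Generate the actions from independent stacks of coins, one stack for each state, independent of the labels. Let $n_{l,j}(k)$ count the outcomes $\mathsf a$ among the first $k$ coins of $(l,j)$.

Set $Y_{l,N-1}\equiv0$. For $j\le N-2$, set $Y_{l,j}(0)=1$ and
\[
Y_{l,j}(k)=(1-a_k)Y_{l,j}(k-1)+a_k\beta\,Y_{l,j+1}\big(n_{l,j+1}(k-1)\big).
\]
For such $j$, the state $(l,j+1)$ can be entered only by advancing from $(l,j)$. Before the $k$th such advance, it has therefore been visited exactly $k-1$ times. Downward induction on $j$ gives three facts.
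\begin{itemize}
\item After $k$ updates, the error in the cell $((l,j),\mathsf a)$ is at least $Y_{l,j}(k)$.
\item $Y_{l,j}$ depends only on the stacks at levels above $j$.
\item $Y_{l,j}$ is nonincreasing, because it is a running weighted average of a nonincreasing sequence.
\end{itemize}
Let $f_j(k)=EY_{l,j}(k)+\beta^{N-1-j}$. Then $f_{N-1}\equiv1$, and by independence
\[
f_j(k)=(1-a_k)f_j(k-1)+a_k\beta\,Ef_{j+1}\big(\mathrm{Bin}(k-1,\eps)\big).
\]

Let $\phi(y)=(1+y)^{-\sigma}$, a convex function. As $k\to\infty$,
\[
\frac{(1-a_k)\phi(k-1)+a_k\beta\,\phi(\eps(k-1))}{\phi(k)}=1+\frac{\sigma-H+H\beta\eps^{-\sigma}}k+o(1/k).
\]
The coefficient of $1/k$ is positive because $\sigma>\theta_H$. So the ratio is at least one for all $k$ larger than some $k_0$. Put $\kappa=\prod_{i=1}^{k_0}(1-a_i)>0$. For $k\le k_0$ we have $f_j(k)\ge\kappa\ge\kappa\phi(k)$. Induction on $k$ and Jensen's inequality extend $f_j(k)\ge\kappa\phi(k)$ to all $k$ and $j$.

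Before time $T$, the state $(l,0)$ is visited at most $k_l=\#\{t<T:l_t=l\}$ times. This number has mean $T/R$ and is independent of the stacks. By monotonicity and Jensen's inequality, for $t<T$,
\[
E\Delta_t((l,0),\mathsf a)\ge EY_{l,0}(k_l)\ge\kappa\phi(T/R)-\beta^{N-1}.
\]
A reset does not change any $\mathsf a$ entry. So for $t\ge1$,
\[
D_t(X_t)\ge\sum_l1\{U_{t-1}=\mathsf r,\ l_t=l\}\,\Delta_{t-1}((l,0),\mathsf a).
\]
Given $\I_{t-1}$, each of these events has probability $(1-\eps)/R\ge1/(2R)$. Taking expectations, and noting that $D_0\equiv1$, proves (i).

\emph{Part (ii).} Let $b_1,\dots,b_R$ be independent fair bits. Resetting costs $1-\beta$. Advancing costs $0$ below level $N$, and costs $(1-\beta)^2b_l$ at $(l,N)$. The policy that always advances has value $(1-\beta)\beta^{N-j}b_l\le1-\beta$ at $(l,j)$. This function solves the optimality equation, so
\[
Q^*((l,0),\mathsf a)=(1-\beta)\beta^Nb_l .
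\]

The states and actions are independent of the bits. Reaching $(l,N)$ requires a label $l$ followed by $N$ consecutive advances. The probability that this happens before time $T$ is at most $T\eps^N/R\le1/2$. Hence, for each $t<T$, with probability at least $(1-\eps)/2\ge1/4$ the state $X_t$ is some $(l,0)$ whose end state $(l,N)$ has not yet been visited.

On that event, $b_l$ is still a fair bit given the data. The conditional expected error of any estimator is then at least $(1-\beta)\beta^N/2$. So the average of $\mathcal E_T$ over the bits is at least $(1-\beta)\beta^N/8$, and some choice of bits attains this bound. \qed

\end{document}
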